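# A phantom intercept in semi-supervised logistic regression under case-control studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Case-control data do not identify the intercept of a logistic model. An additional unlabeled sample does, provided that the slope is not zero. We ask what the semiparametric maximum likelihood estimator (MLE) reports when this proviso fails or nearly fails. Suppose there are $n_1$ cases, $n_0$ controls, $N$ observations in all and $p$ covariates, and put $n=n_0+n_1$. If the slope is zero and $n^{2/3}\ll p\ll n$, the MLE of the unidentified intercept converges. Its limit is that of
$$\frac12\log\frac{n_1(N-n_1)}{n_0(N-n_0)},$$
whatever the true intercept, and likelihood ratio confidence sets collapse onto the corresponding case proportion. The same limit occurs for some nonzero slopes at which the intercept can be estimated consistently. For a small standardized slope of length $\Delta$, consistent estimation is possible exactly when $n\Delta^2\gg\sqrt p$. Apart from one exceptional intercept, the MLE is consistent exactly when $n\Delta^2\gg\sqrt p+p^2/n$. The results on the MLE hold for a broad class of covariate distributions and for arbitrarily large unlabeled samples.

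*Some key words:* Case-control study; Diverging dimension; Maximum likelihood estimator; Phase transition; Semi-supervised inference; Weak identification.

## 1 Introduction

The logistic model for a binary response $Y$ and covariates $X\in\mathbb R^p$ is
$$\mathsf P(Y=1\mid X=x)=\phi(x,\theta)=\frac{\exp(\alpha+\beta^\top x)}{1+\exp(\alpha+\beta^\top x)},\qquad \theta=(\alpha,\beta^\top)^\top. \tag{1}$$
When cases and controls are sampled separately, $\beta$ can be estimated but $\alpha$ cannot (Prentice and Pyke, 1979). Absolute risks and the case proportion $\mathsf P(Y=1)$ then require outside information.

Quan et al. (2024) obtained this information from an unlabeled sample. They showed that $\alpha$ is identified if and only if $\beta\neq0$, and established the efficiency of the MLE. Their model is a reparametrization of the exponential tilt mixture model of Anderson (1979), for which Qin (1999) derived likelihood ratio intervals for the case proportion. Tan (2009), Zhang and Tan (2019) and Tian et al. (2023) developed the theory further. Zou et al. (2002) found an irregularity at $\beta=0$ when the mixing proportions are known. All this theory treats a fixed dimension and a fixed slope.

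The identification condition raises a question. If the covariates are many and their association with $Y$ is weak, does the likelihood reveal that it has little information on $\alpha$?

Work on weak instruments suggests that it should. Han and Phillips (2006) showed that moment estimators with many weak moments can converge to a false value, because the leading noise term of the criterion depends on the parameter. Likelihood-type criteria remove this dependence. Limited information maximum likelihood stays dispersed without identification (Phillips, 1989), and it is consistent once the signal dominates the square root of the number of instruments (Chao and Swanson, 2005). Newey and Windmeijer (2009) gave positive results for generalized empirical likelihood with a slowly growing number of moments. Bücker (2026) studied weak identification in a related missing-data model. Separately, the dimension $n^{2/3}$ is known to limit the chi-squared calibration of likelihood ratio tests with many degrees of freedom (Portnoy, 1988; He et al., 2021).

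We show that the answer is negative when $p\gg n^{2/3}$. The noise term of order $p$ in the profile likelihood is indeed free of the case proportion, but the next term, of order $p^2/n$, is not. We compute this term in closed form. It has a single maximum, located by the three sample sizes alone, and we call the corresponding intercept the *phantom intercept*. This yields a necessary and sufficient condition for consistency of the MLE near $\beta=0$. It also yields a range of correctly specified, identified models with $p=o(n)$ in which the MLE converges to the wrong value although a simple estimator is consistent. To our knowledge, neither the limit nor the condition has appeared before.

Section 2 describes the data and Section 3 states the results. Section 4 evaluates the limits for several designs, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Notation and data structure

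We observe independent vectors $x_1,\dots,x_N$ in three samples. The controls, indexed by $I_0$, are $n_0$ draws of $X$ given $Y=0$. The cases, indexed by $I_1$, are $n_1$ draws of $X$ given $Y=1$. The unlabeled sample, indexed by $I_2$, consists of $n_2=N-n$ draws from the marginal law $F$ of $X$.

Model (1) holds with $\theta_0=(\alpha_0,\beta_0^\top)^\top$. The intercept $\alpha_0$ is fixed, while $p$, $F$ and $\beta_0$ may vary with $n$. We take $\mathsf EX=0$, so that $\alpha_0$ is the log odds at the mean covariate. Put
$$\Sigma=\operatorname{cov}(X),\qquad \Delta=(\beta_0^\top\Sigma\beta_0)^{1/2},\qquad t_n=\mathsf P(Y=1),\qquad t_0=\frac{e^{\alpha_0}}{1+e^{\alpha_0}}.$$
The notation $a_n\gg b_n$ means $b_n=o(a_n)$.

## 3 Main results

### 3.1 Maximum likelihood estimation

Place masses $p_i$, summing to one, at the observations. Write $\phi_i=\phi(x_i,\theta)$ and $t=\sum_i p_i\phi_i$. Up to a constant, the log-likelihood of Quan et al. (2024) is
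$$l=\sum_{i\in I_1}\log\frac{\phi_i}{t}+\sum_{i\in I_0}\log\frac{1-\phi_i}{1-t}+\sum_{i=1}^N\log(Np_i).$$

We pass to the parametrization of Qin (1999). Let $a=\alpha-\operatorname{logit}t$, $\gamma=(a,\beta^\top)^\top$, $z_i=(1,x_i^\top)^\top$ and $g_i=p_i(1-\phi_i)/(1-t)$. Let $s_i=s_i(t)$ equal $0$, $1$ and $t$ on $I_0$, $I_1$ and $I_2$, respectively, and put $K_s(\eta)=\log(1-s+se^\eta)$. Then
$$l=\sum_iK_{s_i}(\gamma^\top z_i)+\sum_i\log(Ng_i),\qquad \sum_ig_i=\sum_ig_ie^{\gamma^\top z_i}=1. \tag{2}$$
For $0<t<1$ this change of variables is one-to-one. Expression (2) also makes sense at $t=0,1$, which correspond to $\alpha=-\infty,+\infty$.

Let $L(t)$ be the supremum of (2) over $(\gamma,g)$ for fixed $t\in[0,1]$. Let $(\hat t,\hat\gamma,\hat g)$ be any global maximizer of (2). We show that one exists with probability tending to one. The MLE of the intercept is $\hat\alpha=\operatorname{logit}\hat t+\hat a$. For a fixed critical value $\chi>0$, the likelihood ratio confidence set for $t_n$ is
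$$\mathcal C=\{t:2L(\hat t)-2L(t)\le\chi\}.$$

### 3.2 Large-sample properties

We use three conditions.

*C1.* $n_1/n\to q\in(0,1)$ and $n_2/N\to\rho\in(0,1]$.

*C2.* The matrix $\Sigma$ is nonsingular. The vector $Z=\Sigma^{-1/2}X$ satisfies $\mathsf E\exp\{(\mathbf e^\top Z)^2/C_0\}\le2$ for a constant $C_0$ and all unit vectors $\mathbf e$. Moreover, $\|Z\|^2/p\to1$ in probability.

*C3.* $p\to\infty$, $p/n\to0$ and $\Delta\to0$.

Condition C1 puts no upper bound on the unlabeled sample size. Condition C2 covers Gaussian covariates and invertible linear transformations of independent, standardized, uniformly bounded variables. It requires neither independence nor symmetry. Condition C3 includes $\beta_0=0$.

Define
$$v(t,t')=(1-\rho)q(1-q)+\rho\{(1-q)tt'+q(1-t)(1-t')\}.$$
The phantom intercept is
$$\alpha^\dagger=\frac12\log\frac{v(0,0)}{v(1,1)}=\lim\frac12\log\frac{n_1(N-n_1)}{n_0(N-n_0)},$$
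and $t^\dagger$ is the proportion with $\operatorname{logit}t^\dagger=\alpha^\dagger$. Define $\Omega\in(0,\pi/2]$ and an increasing map $\vartheta$ from $[0,1]$ onto $[-\Omega/2,\Omega/2]$ by
$$\cos\Omega=\frac{v(0,1)}{\sqrt{v(0,0)v(1,1)}},\qquad \tan\vartheta(t)=\tan\frac\Omega2\,\tanh\frac{\operatorname{logit}t-\alpha^\dagger}{2}.$$
With independent standard normal variables $\xi_0,\xi_1,\xi_2$, put
$$\begin{aligned}
\mathcal S(t)&=\tfrac12v(t_0,t_0)\cos^2\{\vartheta(t)-\vartheta(t_0)\},\\
\mathcal Z(t)&=\tfrac12\{\xi_0+\xi_1\cos2\vartheta(t)+\xi_2\sin2\vartheta(t)\},\\
\mathcal B(t)&=\tfrac14\rho\,\{t(1-t)/v(t,t)\}^2.
\end{aligned}$$
These are the signal, the noise and the bias of the profile likelihood.

**Theorem 1** (Profile likelihood). *Assume C1–C3, and let $R_n=n\Delta^2+\sqrt p+p^2/n$. If $(n\Delta^2,\sqrt p,p^2/n)/R_n\to(k_S,k_Z,k_B)$, then*
$$\frac1{R_n}\Big\{L(\cdot)-\frac p2-\frac{p^2}{4N}\Big\}\ \Rightarrow\ k_S\mathcal S+k_Z\mathcal Z+k_B\mathcal B\qquad\text{in }\ell^\infty[0,1].$$

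The signal is uniquely maximized at $t_0$. The bias is uniquely maximized at $t^\dagger$, because
$$\frac{v(t,t)}{t(1-t)}=2\sqrt{v(0,0)v(1,1)}\,\big\{\cosh(\operatorname{logit}t-\alpha^\dagger)+\cos\Omega\big\}. \tag{3}$$

**Theorem 2** (Behavior of the MLE). *Assume C1–C3.*

*(i) If $p\gg n^{2/3}$ and $\Delta=o(p/n)$, then $\hat\alpha\to\alpha^\dagger$ and $\sup_{t\in\mathcal C}|t-t^\dagger|\to0$ in probability.*

*(ii) If $p=o(n^{2/3})$ and $n\Delta^2=o(\sqrt p)$, then, with $W$ standard Cauchy,*
$$\tanh\frac{\hat\alpha-\alpha^\dagger}2\ \Rightarrow\ \max\big[-1,\min\{1,W\cot(\Omega/2)\}\big].$$

*(iii) If*
$$n\Delta^2\gg\sqrt p+p^2/n, \tag{4}$$
*then $\hat\alpha\to\alpha_0$ in probability. When $\alpha_0\ne\alpha^\dagger$, condition (4) is also necessary, and $\mathsf P(t_n\in\mathcal C)\to0$ whenever $n\Delta^2=O(\sqrt p+p^2/n)$.*

At $\beta_0=0$ the three samples have the same distribution. For $p\ll n^{2/3}$ the MLE then remains random, and a mass $1-\Omega/\pi\ge1/2$ escapes to $\pm\infty$. For $p\gg n^{2/3}$ it settles at a finite value. More unlabeled data do not remove the effect. When $N\gg n$, the limit is that of $\frac12\log(n_1/n_0)$, half the log odds of the labeled sample.

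### 3.3 Identifiability at small slopes

To separate a failure of the MLE from a lack of information, we need a benchmark. We combine the test inversion of Anderson and Rubin (1949) with the unbiased quadratic forms of Chen and Qin (2010). This construction and the $\sqrt p$ boundary have close counterparts in Mikusheva and Sun (2022) and Gerber et al. (2023), and we adapt them to the present model.

Set aside $\lceil\sqrt{np}\rceil$ unlabeled observations, and let $A$ be the inverse of their sample covariance matrix. In this subsection and in the proof of Theorem 3, $I_2$ and $n_2$ refer to the remaining unlabeled observations. Let $\bar x_k$ and $\hat\Sigma_k$ be the mean and the unbiased covariance matrix of sample $k$. With $(h_0,h_1,h_2)=(1-t,t,-1)$, define
$$T(t)=\frac{(\sum_kh_k\bar x_k)^\top A(\sum_kh_k\bar x_k)-\sum_kh_k^2\operatorname{tr}(A\hat\Sigma_k)/n_k}{\sqrt{2p}\,\sum_kh_k^2/n_k}.$$
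Let $\check t$ minimize $T$ on $[0,1]$, and put $\check\alpha=\operatorname{logit}\check t$.

**Theorem 3** (Information boundary). *Assume C1–C3.*

*(i) We have $T(t_n)\Rightarrow N(0,1)$. If $n\Delta^2\gg\sqrt p$, then $\check\alpha\to\alpha_0$ in probability. In that case, for each fixed $z$, the confidence set $\{t:T(t)\le z\}$ lies within $o_P(1)$ of $t_n$.*

*(ii) Let $F=N(0,I_p)$ be known, let $n\Delta^2=O(\sqrt p)$, and let $\mathcal A$ be a compact interval of positive length. There is $c>0$ such that, for all large $n$ and every estimator $\tilde\alpha$,*
$$\sup_{\alpha\in\mathcal A,\ \|\beta\|=\Delta}\mathsf P_{\alpha,\beta}(|\tilde\alpha-\alpha|>c)\ge\tfrac12 .$$

The MLE therefore reaches the information boundary if and only if $p=O(n^{2/3})$. For example, take $p\asymp n^{4/5}$ and $\Delta=n^{-1/4}$. On the same data, $\check\alpha$ converges to $\alpha_0$ and $\hat\alpha$ converges to $\alpha^\dagger$.

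## 4 Numerical illustration

Table 1 evaluates the limits for the case-control ratios used by Quan et al. (2024). The entries come from the formulas above and are not simulation results.

**Table 1.** The phantom proportion $t^\dagger$, with the escaping mass $1-\Omega/\pi$ in parentheses.

| $n_0:n_1$ | $q$ | $n_2/n=1$ | $n_2/n=10$ | $n_2/n\to\infty$ |
|---|---|---|---|---|
| 5 : 1 | 0.167 | 0.359 (0.582) | 0.316 (0.511) | 0.309 (0.500) |
| 2 : 1 | 0.333 | 0.442 (0.602) | 0.418 (0.514) | 0.414 (0.500) |
| 1 : 1 | 0.500 | 0.500 (0.608) | 0.500 (0.515) | 0.500 (0.500) |

In the regime of Theorem 2(i), a study with five controls per case and abundant unlabeled data reports a case proportion near 31%, whatever the true proportion.

## 5 Concluding remarks

A narrow likelihood ratio set for the case proportion is not evidence that the unlabeled data have identified it. The amount by which the slope overfits depends on the proportion being tried, and this dependence alone can produce a sharp peak. The statistic $T$ gives confidence sets with correct limiting coverage in all three regimes.

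Our results concern the unpenalized MLE with $p=o(n)$ and $\Delta\to0$. We have not determined its limit when $p/n$ tends to a positive constant, or the effect of a penalty on the slope.

## Appendix

### Preliminaries

Invertible linear changes of the covariates leave $L$, $\hat\alpha$ and $T$ unchanged, so we take $\Sigma=I$. Constants $c,C>0$ may change from line to line. They do not depend on $n$, $i$ or $t$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $|U|_r=(\mathsf E\|U\|^r)^{1/r}$ for $r\ge2$. Put
$$\kappa=p/n,\qquad \omega=\kappa+\Delta,\qquad \epsilon=\sqrt\kappa+\Delta .$$
For large $n$ we have $\epsilon^2\le2\omega\le2\epsilon$ and $n\omega^2\le2R_n$. Also $R_n=o(n\omega)$.

Since $t_n=t_0+O(\Delta^2)$, each $x_i$ has a bounded density with respect to $F$, and this density is within $C\Delta$ of $1$ in $L^2(F)$. So the $x_i$ are uniformly sub-Gaussian, and $\|x_i\|^2/p\to1$ in every $L^r$. Let $\mu_i=\mathsf Ex_i$, $y_i=x_i-\mu_i$, $\Sigma_i=\mathsf Ex_ix_i^\top$ and $D_i=x_ix_i^\top-\Sigma_i$. The Cauchy–Schwarz inequality gives
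$$\|\mu_i\|+\|\Sigma_i-I\|\le C\Delta,\qquad \operatorname{tr}\Sigma_i=p+o(1)p\Delta,\qquad \big\|\mathsf E(\|x_i\|^2x_i)\big\|=o(p). \tag{5}$$
By Bayes' formula and a Taylor expansion,
$$\mu_i=\{s_i(t_n)-t_n\}\bar\beta,\qquad \bar\beta=\frac{\mathsf E\{X\phi(X,\theta_0)\}}{t_n(1-t_n)},\qquad\|\bar\beta-\beta_0\|\le C\Delta^2. \tag{6}$$
We repeatedly use $|x_i^\top U|_r\le C\sqrt r\,|U|_r$ for $U$ independent of $x_i$.

Let $w_i=n/n_k$ for $i\in I_k$, so that $w_i\le C$ and $\sum_iw_i=3n$. Call a deterministic array $(c_i)$ *admissible* if it is constant on each sample and $|c_i|\le Cw_i$. For such an array, put $M=\sum_ic_i(x_ix_i^\top-I)$.

The empirical second moment matrix of $n_k\ge p$ independent copies of a sub-Gaussian vector is within $C_r\sqrt{p/n_k}$ of its mean in $|\cdot|_r$ (Vershynin, 2012, Remark 5.40). This fact, (5) and the usual bound for sub-Gaussian sums give
$$\Big|\sum c_iD_i\Big|_r\le C_rn\sqrt\kappa,\quad |M|_r\le C_rn\epsilon,\quad \Big|\sum c_iy_i\Big|_r\le Cn\sqrt{r\kappa},\quad \Big|\sum c_ix_i\Big|_r\le Cn\sqrt r\,\epsilon. \tag{7}$$
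For arbitrary real $a_i$, the Cauchy–Schwarz inequality also gives
$$\Big\|\sum w_ia_ix_i\Big\|^2\le\Lambda\sum w_ia_i^2,\qquad \Lambda=\Big\|\sum w_ix_ix_i^\top\Big\|,\qquad|\Lambda|_r\le C_rn. \tag{8}$$
These bounds survive the deletion of one or two observations.

Put $\lambda=(n_1+n_2t)/N$ and $u_i=u_i(t)=s_i-\lambda$. Then $\sum u_i=0$, and $(u_i)$ is admissible because $|t-\lambda|\le n/N$. Moreover,
$$V(t,t'):=\sum_iu_i(t)u_i(t')=\frac{n_0n_1+n_2\{n_0tt'+n_1(1-t)(1-t')\}}N=n\{v(t,t')+o(1)\}.$$
Hence $V:=V(t,t)\asymp n$ uniformly in $t$.

Define
$$\ell_i(\eta)=K_{s_i}(\eta)-K_\lambda(\eta),\qquad Q_t(\gamma)=\sum_i\ell_i(\gamma^\top z_i).$$
This is the three-class likelihood of Zhang and Tan (2019). The constraints in (2) imply $\sum_ig_i\exp K_\lambda(\gamma^\top z_i)=1$, so Jensen's inequality gives
$$l\le Q_t(\gamma). \tag{9}$$
Let $\psi(\eta)=(e^\eta-1)/(1-\lambda+\lambda e^\eta)$ and $\Psi(\gamma)=N^{-1}\sum_i\psi(\gamma^\top z_i)$. If $\Psi(\gamma)=0$, the masses $g_i=N^{-1}\exp\{-K_\lambda(\gamma^\top z_i)\}$ satisfy both constraints and give equality in (9).

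### Four lemmas

**Lemma 1.** *There is a deterministic sequence $\delta_n\to0$ such that, with probability tending to one, $Q_t(\gamma)<0$ for all $t\in[0,1]$ and all $\|\gamma\|\ge\delta_n$.*

*Proof.* Let $\mathbb P_k$ be the empirical law of sample $k$, and let $f_k(x)=\ell_i(a+\beta^\top x)$ for $i\in I_k$. Since $\sum_kn_ke^{f_k}=N$ and $f_2\le e^{f_2}-1$,
$$Q_t(\gamma)\le\sum_{k=0,1}n_kJ_k(f_k),\qquad J_k(f)=\mathbb P_kf-\mathbb P_2e^f+1 .$$
Both $f_0$ and $f_1$ have the form $f(x)=G(\mathbf e^\top x)$, with $\mathbf e$ a unit vector and $G$ concave and nondecreasing. We claim that, uniformly over all such $f$,
$$J_k(f)\le-\tfrac14\mathsf E_F\min(f^2,1)+o_P(1). \tag{10}$$

Let $\Upsilon=\max_k\sup_H|\mathbb P_k(H)-F(H)|$, where $H$ ranges over half-spaces. These have Vapnik–Chervonenkis dimension $p+1$, so $\Upsilon=O_P(\sqrt\kappa+\Delta)$. The variable $\mathbf e^\top X$ has mean zero, variance one and bounded fourth moment. By the Paley–Zygmund inequality, there is $c_0>0$ with $F(\mathbf e^\top X\ge2c_0)\ge2c_0$ for all $\mathbf e$. So with probability tending to one, for all $\mathbf e$ and $k$,
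$$\mathbb P_2(\mathbf e^\top X\ge2c_0)\ge c_0,\qquad\|\mathbb P_kX\|\le c_0,\qquad\mathbb P_k(\mathbf e^\top X)^2\le2 .$$

If $J_k(f)<-1$, then (10) is trivial. Otherwise Jensen's inequality gives
$$-2\le G(c_0)-c_0e^{G(2c_0)},$$
and therefore $-2\le G(c_0)\le G(2c_0)\le C$. By concavity and monotonicity, $f(x)\le C(1+|\mathbf e^\top x|)$, so $\mathbb P_kf_+^2\le C$.

Let $\bar f$ be $f$ truncated to $[-B,B]$, where $B\ge1$. The level sets of $\bar f$ are half-spaces. Hence
$$J_k(f)\le\mathsf E_F(\bar f-e^{\bar f}+1)+C/B+e^{-B}+(2B+e^B)\Upsilon .$$
Now use $e^y-1-y\ge\frac14\min(y^2,1)$ and let $B\to\infty$ slowly. This proves (10).

Finally, $f_1-f_0=a+\beta^\top x$ has second moment $\|\gamma\|^2$ and fourth moment at most $C\|\gamma\|^4$ under $F$. By (10) and the Paley–Zygmund inequality, $Q_t(\gamma)/n\le-c\min(\|\gamma\|^2,1)+o_P(1)$ uniformly. ∎

The point $\gamma=0$, $g_i=1/N$ is feasible and has $l=0$. On the event of Lemma 1, (9) shows that the feasible points with $l\ge0$ form a compact set. So a maximizer exists, and
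$$\hat\alpha=\operatorname{logit}\hat t+o_P(1). \tag{11}$$

**Lemma 2.** *For every deterministic $\delta_n\to0$,*
$$\sup_{\|\gamma\|\le\delta_n}\Big\|\sum_i\min\{1,w_i(e^{|\gamma^\top z_i|}-1)\}\,z_iz_i^\top\Big\|=o_P(n).$$

*Proof.* Fix $k$. For $J\subset I_k$ of size $j\ge1$, let $\Gamma(J)=\|\sum_{i\in J}z_iz_i^\top\|$. For a unit vector $\mathbf e$, sub-Gaussianity gives
$$\mathsf P\Big\{\sum_{i\in J}(\mathbf e^\top z_i)^2>Cs\Big\}\le2^je^{-s}.$$
Take a union bound over a $1/4$-net of size at most $9^{p+1}$ and over all $J$. With probability tending to one, every $J$ satisfies
$$\Gamma(J)\le C(p+jy),\qquad y=\log(en_k/j).$$

Apply this to $J_s=\{i\in I_k:|\gamma^\top z_i|>s\}$, for which $js^2\le\delta_n^2\Gamma(J_s)$. If $jy>p$, then $y\ge cs^2/\delta_n^2$. Since $jy\le en_ke^{-y/2}$, we obtain in every case
$$\Gamma(J_s)\le C\big(p+n_ke^{-cs^2/\delta_n^2}\big).$$
With $w=n/n_k$,
$$\min\{1,w(e^{|\eta|}-1)\}=\int_0^{\log(1+1/w)}1\{|\eta|>s\}\,we^s\,ds,$$
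and the integrating measure has mass one. Sample $k$ therefore contributes at most $C(p+n\delta_n)=o(n)$. ∎

For the next lemma put $S=\sum_iu_ix_i$, $b=S/V$, $\eta_i=b^\top x_i$ and $\tau=p/V\asymp\kappa$.

**Lemma 3.** *Fix $t$ and an admissible array $(c_i)$. Then $|\eta_i|_r\le Cr\epsilon$ for all $r\ge2$, and*
$$\sum c_i\eta_i=\tau\sum c_iu_i+o_P(n\omega),\qquad \sum c_i\eta_i^2=\tau\sum c_i+o_P(n\omega), \tag{12}$$
$$\begin{gathered}\sum c_i(\eta_i^2-\|b\|^2)=\tau^2\sum c_iu_i^2+o_P(R_n),\\ \sum c_i\eta_i^3=3\tau^2\sum c_iu_i+o_P(R_n),\qquad \sum c_i\eta_i^4=3\tau^2\sum c_i+o_P(R_n),\end{gathered} \tag{13}$$
$$\|Mb\|^2=p\tau\sum c_i^2+o_P(n^2\omega^2),\qquad \Big\|\sum c_i\eta_i^2x_i\Big\|^2=o_P(n^2\omega^2). \tag{14}$$

*Proof.* A subscript $(i)$ means that observation $i$ is omitted from every random sum, with $V$ unchanged. Write $\eta_i=\zeta_i+u_i\|x_i\|^2/V$, where $\zeta_i=b_{(i)}^\top x_i$. The moment bound follows from (7).

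*Means.* Given $x_i$, the variable $\zeta_i$ is a sum of independent terms. In every $L^r$:

- its conditional mean $m_i=x_i^\top\mathsf Eb_{(i)}$ is $O(\Delta)$, and $\mathsf Em_i=O(\Delta^2)$;
- its conditional variance is $\sigma_i^2=\tau+o(\kappa)$;
- its third and fourth conditional cumulants are bounded by $C\|x_i\|^3/n^2$ and $C\|x_i\|^4/n^3$, so both are $o(\kappa^2)$.

Hence $\mathsf E(\zeta_i^2\mid x_i)=\tau+o(\omega)$ in every $L^r$, while $\mathsf E\zeta_i^3=o(\omega^2)$ and $\mathsf E\zeta_i^4=3\tau^2+o(\omega^2)$. Expanding the powers of $\eta_i$ gives
$$\mathsf E\eta_i=\tau u_i+o(\omega),\qquad\mathsf E\eta_i^3=3\tau^2u_i+o(\omega^2),\qquad\mathsf E\eta_i^4=3\tau^2+o(\omega^2).$$
Next,
$$\begin{aligned}\mathsf E(\eta_i^2-\|b\|^2)={}&\operatorname{tr}\{(\Sigma_i-I)\mathsf Eb_{(i)}b_{(i)}^\top\}+\frac{2u_i}V\,\mathsf E\{(\|x_i\|^2-1)x_i\}^\top\mathsf Eb_{(i)}\\&+\frac{u_i^2}{V^2}\,\mathsf E(\|x_i\|^4-\|x_i\|^2).\end{aligned}$$
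The matrix $\mathsf Eb_{(i)}b_{(i)}^\top$ is $O(1/n)$ times $I$, plus a matrix of nuclear norm $O(\kappa\Delta+\Delta^2)$. By (5), the first two terms are $o(\omega^2)$. The third is $\tau^2u_i^2+o(\omega^2)$.

*Variances.* We use the Efron–Stein inequality in the form $\operatorname{var}(H)\le\sum_l|H-H_{(l)}|_2^2$. For $H=\sum c_i\eta_i^j$,
$$H-H_{(l)}=c_l\eta_l^j+\frac{ju_l}V\,x_l^\top\sum_{i\ne l}c_i(b_{(l)}^\top x_i)^{j-1}x_i+\text{remainder}.$$
The remainder collects the second and higher powers of $u_lx_l^\top x_i/V$. Since $|x_l^\top x_i/V|_r\le C_r\epsilon/\sqrt n$, its $L^2$ norm is at most $Cw_l\epsilon^j$.

By (7) for $j=1$ and (8) for $j=3,4$, the whole difference has $L^2$ norm at most $Cw_l\epsilon$ and $Cw_l\epsilon^2$, respectively. For $H=\sum c_i(\eta_i^2-\|b\|^2)=b^\top Mb$, the difference is
$$c_l(\eta_l^2-\|b\|^2)+\frac{2u_l}Vx_l^\top M_{(l)}b_{(l)}+\frac{u_l^2}{V^2}x_l^\top M_{(l)}x_l ,$$
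whose $L^2$ norm is at most $Cw_l\epsilon^2$ by (7).

The first sum in (12) thus has standard deviation $O(\sqrt n\epsilon)=o(n\omega)$. The sums in (13) have standard deviation $O(\sqrt n\epsilon^2)=o(R_n)$. This proves (13) and the first part of (12). Taking $c_i=u_i$ there gives $\|b\|^2=\tau+o_P(\omega)$, and the second part of (12) then follows from (13).

*First part of (14).* Let $b^0=V^{-1}\sum u_iy_i$ and $M^0=\sum c_iD_i$. By (5) and (7), $\|Mb-M^0b^0\|=O_P(n\epsilon\Delta)=o_P(n\omega)$. Write
$$M^0b^0=V^{-1}\sum_ic_iu_iD_iy_i+U,\qquad U=V^{-1}\sum_{i\ne j}c_iu_jD_iy_j .$$
By (5), the first sum has mean of norm $o(p)$. Its total variance is $O(p^3/n)$, so it is $o_P(p)$.

In $U$, terms with different index sets are orthogonal. We have $\mathsf E\|D_iy_j\|^2=\{1+o(1)\}p^2$. Also $\mathsf E\{(D_iy_j)^\top D_jy_i\}=O(p^{3/2})$, since the expression expands into products of at most three inner products, each between independent sub-Gaussian vectors. Hence
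$$\mathsf E\|U\|^2=p\tau\sum c_i^2+o(p^2).$$

To bound the variance, note that $U-U_{(l)}=c_lD_lb^0_{(l)}+u_lM^0_{(l)}y_l/V$. The decomposition of $M^0b^0$, with (7) and (8), gives $|U_{(l)}|_4\le Cp$. Therefore
$$|U-U_{(l)}|_4\le Cw_l\sqrt{p\kappa},\qquad|U_{(l)}^\top(U-U_{(l)})|_2\le Cw_lp\sqrt\kappa .$$
The Efron–Stein inequality gives $\operatorname{var}\|U\|^2\le Cp^3=o(p^4)$. Since $p\le n\omega$, the claim follows.

*Second part of (14).* In $L^2$ we have $\eta_i^2=(x_i^\top b^0_{(i)})^2+O(\epsilon\omega)$. Given $x_i$, the diagonal part of this square has mean $\sigma_i^2$ and variance at most $C\|x_i\|^4/n^3$. So the diagonal part equals $\tau+o(\kappa)$ in $L^2$. By (7) and (8),
$$\sum c_i\eta_i^2x_i=V^{-2}\sum_{i,j,l\text{ distinct}}c_iu_ju_l(x_i^\top y_j)(x_i^\top y_l)x_i+o_P(n\omega).$$

Let $\Theta_i(y,y')=\mathsf E\{(x_i^\top y)(x_i^\top y')x_i\}$ for fixed $y,y'$. Subtract $\Theta_i(y_j,y_l)$ from each random factor $(x_i^\top y_j)(x_i^\top y_l)x_i$. The resulting terms are centered in each of their three observations, so terms with different index sets are orthogonal. Their weighted sum has second moment $O(n^{-4}n^3p^3)=o(p^2)$.

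The subtracted terms are orthogonal across different pairs $\{j,l\}$. Their weighted sum has second moment at most $C\max_i\|\Theta_i\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm of the tensor. With $x_i'$ an independent copy of $x_i$,
$$\|\Theta_i\|_F^2=\mathsf E(x_i^\top x_i')^3\le Cp^{3/2}=o(p^2).$$
This completes the proof. ∎

**Lemma 4.** *Let $y_i$ be independent, centered and uniformly sub-Gaussian, with $\max_i\|\operatorname{cov}(y_i)-I\|\to0$. Let $c_{ij}=c_{ji}$ satisfy $|c_{ij}|\le Cw_iw_j$ and $n^{-2}\sum_{i\ne j}c_{ij}^2\to\sigma^2$. Then*
$$H=(n\sqrt p)^{-1}\sum_{i\ne j}c_{ij}y_i^\top y_j\Rightarrow N(0,2\sigma^2).$$

*Proof.* The variance tends to $2\sigma^2$, so we may assume $\sigma>0$. Theorem 2.1 of de Jong (1987) concerns sums of functions of pairs of independent variables, each centered in both arguments. It gives asymptotic normality when the largest share of the variance involving one index tends to zero and the standardized fourth moment tends to three.

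Here that share is $O(1/n)$. In $\mathsf EH^4$, a term vanishes unless every index occurs at least twice. Terms with at most three distinct indices contribute $O(1/n)$. For a four-cycle, the expectation is the trace of a product of four covariance matrices, so four-cycles contribute $O(1/p)$. The remaining terms consist of two disjoint doubled pairs, and contribute $3(\operatorname{var}H)^2+O(1/n)$. ∎

### Proof of Theorem 1

All error terms below are uniform in $t$.

*Step 1: derivatives.* The function $K_s'$ takes values in $[0,1]$ and satisfies $K_s''=K_s'(1-K_s')$. So every derivative of $K_s$ is a fixed polynomial in $K_s'$. Also $0\le\partial_sK_s'(\eta)\le e^{|\eta|}$. Consequently
$$|\ell_i^{(j)}(\eta)|\le C\min(1,w_ie^{|\eta|}),\qquad1\le j\le5. \tag{15}$$
Put $d_{ji}=\ell_i^{(j)}(0)$ and $\nu=1-2\lambda$. Suppressing $i$, we have $d_1=u$ and
$$\begin{gathered}d_2=\nu u-u^2,\qquad d_3=\tfrac12(3\nu^2-1)u-3\nu u^2+2u^3,\\ d_4=(3\nu^3-2\nu)u+(2-9\nu^2)u^2+12\nu u^3-6u^4 .\end{gathered} \tag{16}$$
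These arrays are admissible, and $\sum d_2=-V$.

Enlarge $\delta_n$ in Lemma 1 so that $\epsilon=o(\delta_n)$. By (7), (15) and Lemma 2, uniformly on $\|\gamma\|\le\delta_n$,
$$\|\nabla^2Q_t(\gamma)+VI\|=o_P(n),\qquad\|\nabla\Psi(\gamma)-(1,0^\top)^\top\|=o_P(1). \tag{17}$$
For the second statement, note that $e^{-|\eta|}\le\psi'(\eta)\le e^{|\eta|}$ and $\psi'\le1/\{4\lambda(1-\lambda)\}\le CN/n$. Thus $(n/N)|\psi'(\eta)-1|\le C\min\{1,w_i(e^{|\eta|}-1)\}$. Lemma 2 then bounds the matrix $(n/N)\sum\{\psi'(\gamma^\top z_i)-1\}z_iz_i^\top$, and we take its first column.

*Step 2: expansion at $\tilde\gamma=(0,b^\top)^\top$.* We apply Lemma 3 with $c_i=d_{ji}$ or $c_i=n/N$. After multiplication by $(V/n)^4$, each error in (12)–(14) is a polynomial in $t$ of bounded degree. Such a polynomial is controlled on $[0,1]$ by its values at finitely many fixed points, so the errors are uniform in $t$.

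Since $S$ is affine in $t$, the variable $\eta_i^*=\sup_t|\eta_i|$ satisfies $|\eta_i^*|_r\le Cr\epsilon$. Hence $\mathsf E\{(\eta_i^*)^je^{2\eta_i^*}\}\le C_j\epsilon^j$ for large $n$. Likewise $\sup_t\|b\|=O_P(\epsilon)$.

Expand $\ell_i$ to fourth order. By (15), the total remainder is $O_P(n\epsilon^5)=o_P(R_n)$. Then (13) yields
$$Q_t(\tilde\gamma)=\frac{\|S\|^2}{2V}+\tau^2\sum\Big(\frac{d_2u^2}2+\frac{d_3u}2+\frac{d_4}8\Big)+o_P(R_n). \tag{18}$$

Next expand $\ell_i'$ to second order. By (8) and (15), the remainder in the gradient is $O_P(n\epsilon^3)=o_P(n\omega)$. We have $S+\sum d_{2i}\eta_ix_i=Mb$, where $M$ is formed with $c_i=d_{2i}$. So (12), (14) and (16) give
$$\begin{aligned}\|\nabla_\beta Q_t(\tilde\gamma)\|^2&=p\tau\sum d_2^2+o_P(n^2\omega^2),\\ \partial_aQ_t(\tilde\gamma)&=\tau\sum(d_2u+d_3/2)+o_P(n\omega)=-\tfrac12\tau\nu V+o_P(n\omega).\end{aligned} \tag{19}$$
In particular, $\|\nabla Q_t(\tilde\gamma)\|=O_P(n\omega)$.

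*Step 3: the maximum.* By Lemma 1, with probability tending to one $Q_t$ has its global maximum at a point $\gamma_t$ in the open ball of radius $\delta_n$. By (17),
$$\gamma_t=\tilde\gamma+V^{-1}\nabla Q_t(\tilde\gamma)+o_P(\omega),\qquad Q_t(\gamma_t)=Q_t(\tilde\gamma)+\frac{\|\nabla Q_t(\tilde\gamma)\|^2}{2V}+o_P(R_n).$$
By (19), the gain over $Q_t(\tilde\gamma)$ is $\tau^2(\frac12\sum d_2^2+\frac18\nu^2V)+o_P(R_n)$. Substituting (16) and using $\sum u=0$, we find
$$\sum\Big(\frac{d_2u^2}2+\frac{d_3u}2+\frac{d_4}8\Big)+\frac{\nu^2V}8=-\frac14\sum(\nu^2u^2-2\nu u^3+u^4)=-\frac14\sum d_2^2 .$$
Together with (18), this gives
$$Q_t(\gamma_t)=\frac{\|S\|^2}{2V}+\frac{\tau^2}4\sum d_2^2+o_P(R_n). \tag{20}$$

*Step 4: the constraint.* By (9), $L(t)\le Q_t(\gamma_t)$. For the reverse bound, note that $\psi(\eta)=\eta+\nu\eta^2/2+O(|\eta|^3e^{|\eta|})$. Applying (12) with $c_i=n/N$ gives $\Psi(\tilde\gamma)=\nu\tau/2+o_P(\omega)$.

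By (19), the first coordinate of $\gamma_t-\tilde\gamma$ is $-\nu\tau/2+o_P(\omega)$. So (17) gives $\Psi(\gamma_t)=o_P(\omega)$. By (17) again, moving the first coordinate of $\gamma_t$ by $o_P(\omega)$ produces a zero of $\Psi$. Since $\nabla Q_t(\gamma_t)=0$, this move lowers $Q_t$ by $o_P(n\omega^2)$. Hence $L(t)=Q_t(\gamma_t)+o_P(R_n)$.

The array $d_2$ sums to $-V$. It is constant on the labeled observations and larger by $t(1-t)$ on the unlabeled ones. Therefore $\sum d_2^2=V^2/N+nn_2t^2(1-t)^2/N$, and (20) becomes
$$L(t)=\frac{\|S\|^2}{2V}+\frac{p^2}{4N}+\frac{p^2}n\mathcal B(t)+o_P(R_n). \tag{21}$$

*Step 5: the quadratic term.* The function $v(t,t')$ is the inner product of the values at $t$ and $t'$ of the planar vector
$$(1-t)\sqrt{v(0,0)}\,\big(\cos\tfrac\Omega2,-\sin\tfrac\Omega2\big)+t\sqrt{v(1,1)}\,\big(\cos\tfrac\Omega2,\sin\tfrac\Omega2\big).$$
The polar angle of this vector is $\vartheta(t)$. Hence
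$$\frac{v(t,t')^2}{v(t,t)v(t',t')}=\cos^2\{\vartheta(t)-\vartheta(t')\}. \tag{22}$$

By (6), $S=V(t,t_n)\bar\beta+\sum u_iy_i$. Thus $\|S\|^2/(2V)$ has four parts.

- The squared mean contributes $n\Delta^2\{\mathcal S(t)+o(1)\}$, by (22).
- The cross term is $O_P(\sqrt n\Delta)$. This is $o_P(R_n)$, because $2p^{1/4}\sqrt n\Delta\le R_n$.
- By (5), the diagonal part $\sum u_i^2\|y_i\|^2/(2V)$ equals $p/2+o(1)p\Delta+O_P(p/\sqrt n)$. This is $p/2+o_P(R_n)$, because $2p\Delta\le R_n$.
- The off-diagonal part is $\sqrt p\,\mathcal Z_n(t)$, where $\mathcal Z_n(t)=(2V\sqrt p)^{-1}\sum_{i\ne j}u_iu_jy_i^\top y_j$.

By Lemma 4, (22) and the Cramér–Wold device, the finite-dimensional limits of $\mathcal Z_n$ are centered Gaussian with covariance $\frac12\cos^2\{\vartheta(t)-\vartheta(t')\}$. This is the covariance of $\mathcal Z$. Since $V\mathcal Z_n$ is quadratic in $t$, the convergence holds in $C[0,1]$. Substitution in (21) proves the theorem. ∎

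### Proof of Theorem 2

Let $\mathcal L=k_S\mathcal S+k_Z\mathcal Z+k_B\mathcal B$, which has continuous paths. If $\mathcal L$ has an almost surely unique maximizer, the argmax theorem shows that $\hat t$ converges to it in distribution. Relation (11) transfers the conclusion to $\hat\alpha$.

In (i) we have $\mathcal L=\mathcal B$, whose unique maximizer is $t^\dagger$ by (3). Every point of $\mathcal C$ maximizes $L$ to within $\chi/2=o(R_n)$. So the whole set converges to $t^\dagger$.

In (ii) we have $\mathcal L=\mathcal Z$. Let $U$ be the polar angle of $(\xi_1,\xi_2)$, which is uniform on $(-\pi,\pi]$. Maximizing $\mathcal Z$ means maximizing $\cos(2\vartheta-U)$ over $|\vartheta|\le\Omega/2$. Almost surely, the unique solution is $U/2$ truncated to $[-\Omega/2,\Omega/2]$. Since $\tan(U/2)$ is standard Cauchy, the definition of $\vartheta$ gives the result.

Under (4) we have $\mathcal L=\mathcal S$, whose unique maximizer is $t_0$. This proves sufficiency in (iii).

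Now let $\alpha_0\ne\alpha^\dagger$, and consider a subsequence along which the weights converge with $k_S<1$. We have $\mathcal S'(t_0)=0$ and, by (3), $\mathcal B'(t_0)\neq0$. The variable $\mathcal Z'(t_0)$ is normal with positive variance. Hence $\mathcal L'(t_0)\ne0$ almost surely. For any sequence $t_n^*\to t_0$ in probability, Theorem 1 therefore gives
$$\frac{L(\hat t)-L(t_n^*)}{R_n}\Rightarrow\max\mathcal L-\mathcal L(t_0),$$
and this limit is almost surely positive.

If (4) fails, such a subsequence exists. Consistency would allow the choice $t_n^*=\hat t$, which is a contradiction. If $n\Delta^2=O(\sqrt p+p^2/n)$, every subsequence has a further subsequence of this kind. Taking $t_n^*=t_n$ and using $R_n\to\infty$ gives $\mathsf P(t_n\in\mathcal C)\to0$. ∎

### Proof of Theorem 3

(i) Since $p\ll\sqrt{np}\ll n$, we have $\|A-I\|=o_P(1)$, and the remaining samples still satisfy C1. We condition on $A$. Let $\bar y_k$ be the mean of the $y_i$ in sample $k$. By (6), the numerator of $T(t)$ is
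$$(t-t_n)^2\bar\beta^\top A\bar\beta+2(t-t_n)\bar\beta^\top A\sum_kh_k\bar y_k+n^{-2}\sum_{i\ne j}c_{ij}y_i^\top Ay_j .$$
For $i\in I_k$ and $j\in I_l$, the coefficient $c_{ij}$ is $n^2h_kh_l/(n_kn_l)$ if $k\ne l$, and $n^2h_k^2/\{n_k(n_k-1)\}$ if $k=l$. Thus
$$n^{-2}\sum_{i\ne j} c_{ij}^2=\Big(n\sum_kh_k^2/n_k\Big)^2+o(1).$$
Lemma 4, applied to the vectors $A^{1/2}y_i$, gives $T(t_n)\Rightarrow N(0,1)$.

Put $B_n=n\Delta^2/\sqrt p$. The same decomposition gives, uniformly in $t$,
$$T(t)\ge c(t-t_n)^2B_n-O_P(1+\sqrt{B_n}).$$
If $B_n\to\infty$, all points with $T(t)\le\max\{z,T(t_n)\}$ therefore lie within $o_P(1)$ of $t_n$. These points include $\check t$, and $\operatorname{logit}t_n\to\alpha_0$.

(ii) Let $\bar{\mathsf P}_\alpha$ be the law of the data when $\beta$ is uniform on $\{\pm\Delta/\sqrt p\}^p$. Let $\mathsf P_0=F^{\otimes N}$. The case proportion $t$ does not depend on the direction of $\beta$. It is bounded away from $0$ and $1$ for $\alpha\in\mathcal A$.

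For independent draws $\beta,\beta'$, let $\varsigma$ be the covariance under $F$ of the two regression functions. Functions of two jointly Gaussian variables cannot be more strongly correlated than the variables themselves, as their Hermite expansions show. Since the logistic function is Lipschitz with constant $1/4$, it follows that $|\varsigma|\le|\beta^\top\beta'|/16$. Therefore
$$\mathsf E_0\Big(\frac{d\bar{\mathsf P}_\alpha}{d\mathsf P_0}\Big)^2=\mathsf E\Big[\Big(1+\frac\varsigma{t^2}\Big)^{n_1}\Big\{1+\frac\varsigma{(1-t)^2}\Big\}^{n_0}\Big]\le\mathsf Ee^{Cn|\beta^\top\beta'|}\le2e^{Cn^2\Delta^4/p}\le B$$
for a constant $B$.

Choose $J>4B$ points $\alpha^{(1)},\dots,\alpha^{(J)}$ in $\mathcal A$, and take $c>0$ smaller than half their minimal spacing. The events $E_j=\{|\tilde\alpha-\alpha^{(j)}|\le c\}$ are disjoint, so $\mathsf P_0(E_j)\le1/J$ for some $j$. By the Cauchy–Schwarz inequality, $\bar{\mathsf P}_{\alpha^{(j)}}(E_j)\le\sqrt{B/J}<1/2$. The same bound then holds for some $\beta$ with $\|\beta\|=\Delta$. ∎
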